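# Selective sampling for cost-sensitive multiclass prediction under unknown model mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known regret and label bounds for selective sampling on adversarial streams require the labels to follow the learner's model exactly. We remove this requirement. Our algorithm allows arbitrary, adaptively chosen label distributions and is not told how far they are from the model. The total squared mismatch enters its bounds additively, with no factor of the dimension or of the logarithm of the horizon. For a prescribed accuracy, the label bound does not depend on the mismatch at all. The algorithm is efficient for generalized linear models and extends to any class with an online regression oracle. Lower bounds show that the mismatch terms are necessary and that no deterministic query rule has such guarantees.

## 1. Introduction

A selective sampler predicts on a stream of instances and chooses which labels to request. Its goal is to keep both the regret $R_T$ and the number of queries $N_T$ small. For binary linear models, the BBQ rule (Cesa-Bianchi et al., 2009) and the DGS rule (Dekel et al., 2010) do this without distributional assumptions on the instances. Agarwal (2013) extended both to cost-sensitive prediction with $K$ classes under a generalized linear model (GLM) in dimension $d$. His Theorem 2 gives, for every $\epsilon$,

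$$R_T=\widetilde O\Big(\epsilon T_\epsilon+\frac{\psi d}{\epsilon}\Big),\qquad N_T=\widetilde O\Big(T_\epsilon+\frac{\psi d^2K}{\epsilon^2}\Big).\tag{1}$$

Here $T_\epsilon$ counts rounds of margin at most $\epsilon$, and $\psi$ depends on the costs and the link. His Theorem 1 drops $T_\epsilon$ from the label bound when $\epsilon$ is prescribed. Sekhari et al. (2023) obtained bounds of the same form for general classes, with $d$ replaced by the regret of an online regression oracle, and $d^2K$ by that regret times an eluder dimension. These are the strongest general guarantees we know.

The bounds of Agarwal and of Sekhari et al. need an exactly correct model. Once such a sampler is confident it stops querying, so it cannot discover that it is wrong. Polylogarithmically many wrong labels can then cause linear regret.

We prove a version of (1) with no assumption on the labels. Let $\zeta_t$ be the distance between the true label distribution at round $t$ and that of any fixed GLM, and let $\mathcal E=\sum_t\zeta_t^2$. Without knowing $\mathcal E$ or $\epsilon$, our algorithm achieves

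$$R_T=O\Big(\epsilon T_\epsilon+\psi\,\frac{\widetilde O(d)+\mathcal E}{\epsilon}\Big),\qquad N_T=O\Big(T_\epsilon+\psi\,\frac{\widetilde O(d^2)+\mathcal E}{\epsilon^2}\Big).\tag{2}$$

Rounds with $\zeta_t$ below roughly $\epsilon/\sqrt{\psi d}$ can be left out of $\mathcal E$. The same additive dependence holds for general classes.

Mismatch has been studied in several nearby settings. Agarwal (2013) gives a separate safety guarantee against it, but not the bounds (1). Orabona and Cesa-Bianchi (2011) analyze BBQ under more general label functions; that rule is deterministic and so falls under our Theorem 4(d). For i.i.d. instances, Zhu and Nowak (2022) allow misspecification up to the target accuracy, Ganju et al. (2025) replace realizability by a structural condition on a convex class, and Chen et al. (2021) allow unknown corruption. In contextual bandits, regression oracles can avoid a dimension factor on the mismatch (Foster and Rakhlin, 2020; Foster et al., 2020), but there every round gives feedback.

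Running copies of a learner at geometrically decreasing sampling rates is an idea of Lykouris et al. (2018) for corrupted bandits. It relies on sparse copies seeing little corruption. Our analysis also uses the copies that see too much: their confidence sets fail, but their cumulative prediction error is comparable to the mismatch. This is why the dimension does not multiply $\mathcal E$.

Sections 2 and 3 give the setup and the algorithm, and Section 4 the results. Proofs are in the appendices.

## 2. Setup and assumptions

### 2.1. Protocol

Write $\|\cdot\|$ for the Euclidean norm, $\Delta_K$ for the probability simplex, and $e_y$ for a basis vector. There are $T\ge2$ rounds. In round $t$, nature chooses an instance $x_t\in\mathcal X$ and a distribution $p_t\in\Delta_K$. Both may depend on the entire past, including the learner's earlier coins. The learner sees $x_t$, predicts $\hat y_t$, and uses a fresh uniform variable $U_t\in[0,1]$ to decide whether to query. The label $y_t\sim p_t$ is drawn independently of $U_t$.

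Predicting $i$ when the label is $k$ costs $C(k,i)$. Let $c_p(i)=\sum_kp(k)C(k,i)$. A *best response* to $p$ is a minimizer of $c_p$, and $\operatorname{gap}(p)$ is the difference between the two smallest entries of $c_p$. Define

$$r_t=c_{p_t}(\hat y_t)-\min_ic_{p_t}(i),\qquad R_T=\sum_tr_t,\qquad T_\epsilon=\#\{t:\operatorname{gap}(p_t)\le\epsilon\}.$$

Regret and margins thus refer to the true label distributions. As in Agarwal (2013), let $\sigma^2=\max_i\sum_k(C(k,i)-\bar C_i)^2$, where $\bar C_i$ is the mean of column $i$. We assume $\sigma>0$.

### 2.2. Models and mismatch

The learner has a class $\mathcal F$ of maps $\mathcal X\to\Delta_K$. A *comparator* is any $f\in\mathcal F$ fixed before play and unknown to the learner. If the stream is fixed in advance, $f$ may be its best fit. For $\nu\in(0,\infty]$ and $\tau\ge0$, put

$$\zeta_t=\|p_t-f(x_t)\|,\qquad \mathcal E_\nu(\tau)=\sum_{t:\,\zeta_t>\tau}\min\{\zeta_t^2,\nu\zeta_t\}.$$

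All these quantities are at most $\mathcal E=\sum_t\zeta_t^2$.

The GLM class consists of the maps $f_W(x)=\nabla\Phi(Wx)\in\Delta_K$, with $W$ in a closed convex set $\mathcal W\subset\mathbb R^{K\times d}$. For this class we keep Agarwal's regularity conditions.

**Assumption 1.** There are $0<\gamma_\ell\le\gamma_u$ such that, for all $W,W'\in\mathcal W$ and $x\in\mathcal X$, with $h=(W-W')x$,
$$\langle f_W(x)-f_{W'}(x),h\rangle\ge\gamma_\ell\|h\|^2,\qquad \|f_W(x)-f_{W'}(x)\|\le\gamma_u\|h\|.$$

**Assumption 2.** Instances have norm at most $R$, and rows of matrices in $\mathcal W$ have norm at most $\omega$.

Fix $\delta\in(0,1)$ and set

$$\kappa=\frac{\gamma_u}{\gamma_\ell},\quad\psi=\sigma^2\kappa^2,\quad\Gamma=d\log(e+TK\gamma_\ell^2\omega^2R^2),\quad J=\lceil\log_2T\rceil,\quad\lambda=\log\frac{(J+4)^2}{\delta}.$$

The notation $O(\cdot)$ hides only absolute constants, while $\widetilde O(\cdot)$ also hides logarithms.

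## 3. A selective sampler that checks its own predictions

Rescaling $C$ rescales regret and margins by the same factor. In this section, in Theorem 3 and in Appendix A, we choose units so that $2\sigma=1$.

### 3.1. Forecasters

For a given $\nu$, let $\bar\nu=\min\{1,\nu\}$ and

$$\rho(p,q)=\min\{\|p-q\|^2,\ \nu\|p-q\|\}\in[0,2].$$

The function $z\mapsto\min\{z,\sqrt{\nu z}\}$ is increasing, concave and zero at zero. Hence $\sqrt\rho$ is a metric on $\Delta_K$.

A *training stream* is an adaptively generated sequence of at most $T$ examples $(x_s,y_s)$, where $y_s$ has conditional law $p_s$ given everything that precedes it. A forecaster is a deterministic procedure that, after $s-1$ examples, supplies forecasts $q_s(x)\in\Delta_K$ and widths $w_s(x)\ge0$.

**Definition 1.** Let $\alpha\ge1$ and $B\ge4\lambda$, and let $D(\cdot)\ge1$ be nonincreasing. A forecaster has *parameters* $(\nu,\alpha,B,D)$ if the following holds for every training stream and every $f\in\mathcal F$. Write $m_s=\rho(p_s,f(x_s))$. With probability at least $1-e^{-\lambda}$, for all $n\ge0$:

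- **(F1)** $\sum_{s\le n}\rho(q_s(x_s),f(x_s))\le\alpha\big(B+\sum_{s\le n}m_s\big)$.
- **(F2)** If $\sum_{s\le n}m_s\le B$, then $\|q_{n+1}(x)-f(x)\|\le w_{n+1}(x)$ for all $x$.
- **(F3)** $\#\{s\le n:w_s(x_s)>z\}\le\alpha BD(z)/z^2$ for all $0<z\le\bar\nu$.

We use a version of the eluder dimension of Russo and Van Roy (2013). Let $\mathfrak e(z)$ be the largest $n\le T$ for which there are $z'\ge z$, points $x_1,\dots,x_n$ and functions $g^*,g_1,\dots,g_n\in\mathcal F$ with

$$\|g_i(x_i)-g^*(x_i)\|>z',\qquad\sum_{k<i}\|g_i(x_k)-g^*(x_k)\|^2\le z'^2\qquad(i\le n).\tag{3}$$

**Proposition 1.** *Forecasters with the following parameters exist.*

*(a) For the GLM class: $(\infty,\ 4\kappa^2,\ 3\Gamma+4\lambda,\ 4\Gamma)$.*

*(b) Given a deterministic online algorithm with predictions in $\Delta_K$ whose regret against $\mathcal F$ for the loss $\|q-e_y\|^2$ is at most $\mathrm{Reg}\ge0$ at all times up to $T$: $(\infty,\ 8,\ \mathrm{Reg}+4\lambda,\ 9+33\,\mathfrak e(z/2))$.*

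*(c) For finite $\mathcal F$ and any $\nu$: $(\nu,\ 8,\ 5\log|\mathcal F|+4\lambda,\ 9+33\,\mathfrak e(z/2))$.*

### 3.2. The algorithm

Each instance descends through levels $J,J-1,\dots,0$ until one accepts it. Level $j$ samples at rate $2^{-j}$, even on instances about which it is confident.

**Algorithm 1.** The input is a forecaster and a tolerance $\epsilon_0\in[0,\bar\nu]$. Create copies of the forecaster called *guides* $1,\dots,J$ and *backups* $0,\dots,J$. Set counters $G_1=\dots=G_J=0$. In round $t$:

1. Let $a_t^j$ and $w_t^j$ be the forecast and width of guide $j$ at $x_t$. Let $\ell=\ell_t$ be the largest $j\ge1$ such that
$$w_t^j<\operatorname{gap}(a_t^j)\quad\text{or}\quad w_t^j\le\epsilon_0/2.\tag{4}$$
If there is none, let $\ell=0$.
2. Let $b_t$ be the forecast of backup $\ell$ at $x_t$. If $\ell\ge1$, add $\rho(a_t^\ell,b_t)$ to $G_\ell$.
3. If $\ell\ge1$ and $G_\ell\le20\alpha B\,2^\ell$, set $\hat p_t=a_t^\ell$. Otherwise set $\hat p_t=b_t$. Predict a best response to $\hat p_t$.
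4. If $U_t\le2^{-\ell}$, query $y_t$. Give $(x_t,y_t)$ to backup $\ell$ and to every guide $j\ge\ell$ with $U_t\le2^{-j}$.

The two tests in (4) are the analogues of the DGS and BBQ rules. The backups learn from disjoint sets of rounds, which lets us charge each round's mismatch once instead of once per level.

## 4. Main results and their consequences

### 4.1. Generalized linear models

Theorems 1 and 2 are stated in the original units of $C$, under Assumptions 1 and 2.

**Theorem 1.** *Run Algorithm 1 with the forecaster of Proposition 1(a) and tolerance $\epsilon_0\in[0,2\sigma]$. For any strategy of nature and any comparator, with probability at least $1-\delta$, simultaneously for all positive $\epsilon\in[\epsilon_0,2\sigma]$,*

$$R_T=O\left(\epsilon T_\epsilon+\frac\psi\epsilon\Big[\Gamma+\lambda+\mathcal E_\infty\Big(\frac{\epsilon}{480\sqrt{\psi\Gamma}}\Big)\Big]\right),$$

$$N_T=O\left(T_\epsilon+\frac\psi{\epsilon^2}\Big[\Gamma(\Gamma+\lambda)\log T+\mathcal E_\infty\Big(\frac{\epsilon}{80\sqrt\psi}\Big)\Big]\right).$$

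*If $\epsilon_0>0$, then also $N_T=O\big(\psi\,\Gamma(\Gamma+\lambda)\log T/\epsilon_0^2\big)$, whatever the mismatch.*

Taking $\epsilon_0=0$ gives (2). With no mismatch, the choices $\epsilon_0=\epsilon$ and $\epsilon_0=0$ recover Agarwal's Theorems 1 and 2. Those rates also persist, unchanged, whenever $\max_t\zeta_t\le\epsilon/(480\sqrt{\psi\Gamma})$.

A round takes $O((d^2+K^2)\log T)$ arithmetic operations, plus $O(\log T)$ evaluations of $\nabla\Phi$ and Mahalanobis projections onto $\mathcal W$.

**Corollary 1 (Tsybakov noise).** *Let $2\sigma=1$ and $\epsilon_0=0$. Suppose that $T_\epsilon=O(\epsilon^\beta T)$ for all $\epsilon\le1$, with $\beta>0$. With probability at least $1-\delta$,*

$$\frac{R_T}T=O\left(\Big(\psi\frac{\widetilde O(d)+\mathcal E}T\Big)^{\frac{1+\beta}{2+\beta}}\right),\qquad \frac{N_T}T=O\left(\Big(\psi\frac{\widetilde O(d^2)+\mathcal E}T\Big)^{\frac{\beta}{2+\beta}}\right).$$

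With more computation, the link constants disappear from the mismatch term, and large mismatches are charged only linearly.

**Theorem 2.** *Given $\epsilon\in(0,2\sigma]$, there is a version of Algorithm 1 such that, for any strategy of nature and any comparator, with probability at least $1-\delta$,*

$$R_T=O\Big(\epsilon T_\epsilon+\sum_t\min\Big\{\sigma\zeta_t,\frac{\sigma^2\zeta_t^2}\epsilon\Big\}\Big)+\widetilde O\Big(\frac{\sigma^2dK}\epsilon\Big),\qquad N_T=\widetilde O\Big(\frac{\psi d^2K}{\epsilon^2}\Big).$$

In particular, $n$ arbitrarily corrupted rounds add $O(\sigma n)$ to the regret bound and nothing to the label bound, with $n$ unknown. This version takes time exponential in $dK$.

### 4.2. General classes

Both theorems follow from one reduction.

**Theorem 3.** *Let $2\sigma=1$, and run Algorithm 1 with a forecaster with parameters $(\nu,\alpha,B,D)$. For any strategy of nature and any comparator, the following holds with probability at least $1-\delta$. For all positive $\epsilon\in[\epsilon_0,\bar\nu]$, with*

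$$D_\epsilon=D(\epsilon/4),\qquad u=\frac{\epsilon}{20\sqrt\alpha},\qquad v=\frac{\epsilon}{60\sqrt{\alpha D_\epsilon}},$$

*we have*

$$R_T=O\Big(\epsilon T_\epsilon+\frac{\alpha(B+\mathcal E_\nu(v))}\epsilon\Big),\qquad N_T=O\Big(T_\epsilon+\frac{\alpha(BD_\epsilon\log T+\mathcal E_\nu(u))}{\epsilon^2}\Big).$$

*If $\epsilon_0>0$, then also $N_T=O(\alpha BD(\epsilon_0/2)\log T/\epsilon_0^2)$.*

With Proposition 1(b), this removes realizability from the squared-loss guarantee of Sekhari et al. (2023). The added terms are $O(\mathcal E/\epsilon)$ and $O(\mathcal E/\epsilon^2)$, and neither involves the complexity of the class. The leading label term has one extra logarithm, and our eluder dimension is maximized over the center $g^*$.

### 4.3. Lower bounds

Consider $K=2$, the zero-one cost, and the model $\mathbb P(y=1\mid x)=(1+\langle\theta,x\rangle)/2$. This is a GLM with $\psi=1/2$: take $\Phi(z)=(\|z\|^2+z_1+z_2)/2$ and let $W$ have rows $\pm\theta/2$. In (a)–(c) below, $\theta$ and $x$ lie in the unit ball. In (d), $\theta\in[-1,1]^d$ and the instances are basis vectors. A stream is *well specified* if some comparator has $\mathcal E=0$.

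**Theorem 4.** *Let $d\ge2$, $0<\epsilon\le1/8$ and $1\le n\le T$.*

*(a) Let $\beta\in(\epsilon,1]$. Every learner has $\mathbb ER_T\ge\beta n/2$ on some stream with $T_\epsilon=0$, with $\zeta_t=\beta/\sqrt2$ on $n$ rounds, and with $\zeta_t=0$ on the rest.*

*(b) Suppose $n\ge64L^2>0$, and a learner has $\mathbb ER_T\le L\sqrt n$ on every well-specified stream with $T_{1/4}\le n$. Then $\mathbb EN_T\ge\mathcal E/(256L^2\epsilon^2)$ on some stream with $T_\epsilon=0$ and $\mathcal E=2\epsilon^2n$.*

*(c) Let $M\ge2$ divide $T$. Every learner has $\mathbb EN_T\ge M/2$ or $\mathbb ER_T\ge\epsilon T/(2M)$ on some stream with $T_\epsilon=0$ and $\max_t\zeta_t\le6\epsilon\sqrt{\log M/(d-1)}$.*

*(d) Let $d$ divide $T$. There is a well-specified stream with all margins equal to one such that any deterministic learner making $N$ queries on it has $R_T\ge(T-N)/(2d)$ on some stream with all margins equal to one and $\mathcal E\le2N/d$.*

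Part (a) matches the term $\mathcal E/\epsilon$ when $\beta=2\epsilon$, and the linear charge of Theorem 2 for larger $\beta$. For $d=2$, the regret bound in (1) gives $L=\widetilde O(1)$, so (b) shows that the label term $\mathcal E/\epsilon^2$ is necessary up to logarithms. Part (c), with $M=\sqrt T$, shows that $\epsilon/\sqrt d$ is, up to logarithms, the largest mismatch that can be free. Part (d) shows that randomization is necessary for (2).

## 5. Discussion

Exact realizability is not needed for margin-dependent selective sampling, and its failure costs only additive terms. Our improvement concerns this assumption: we do not claim a better rate than Sekhari et al. (2023) on well-specified streams. The lower bounds address the mismatch terms, not the dependence on $\psi$ or the $d^2$ term. We do not know whether the linear charge of Theorem 2 can be obtained in polynomial time.

## A. Proofs of main results

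The argument has three steps. First, each copy of the forecaster trains on a random sample of its rounds, so its guarantees transfer to all those rounds at a loss of $2^j$. Second, few rounds pass through each level, which bounds the queries. Third, we compare the mismatch reaching level $j$ with $2^jB$. If the mismatch is smaller, the guide's widths are valid. If it is larger, it pays for the estimation error $\alpha2^jB$ caused by subsampling. These errors form a geometric series, so no logarithm is lost.

Fix the comparator. Write $f_t=f(x_t)$, $m_t=\rho(p_t,f_t)$ and $m(S)=\sum_{t\in S}m_t$. Let

$$S_j=\{t:\ell_t\le j\},\qquad L_j=\{t:\ell_t=j\},\qquad n_j=|S_j|.$$

Guide $j$ trains on exactly the rounds of $S_j$ with $U_t\le2^{-j}$, and backup $j$ on exactly such rounds of $L_j$. These choices precede the draw of $y_t$, so each copy receives a training stream. For every $\tau\ge0$,

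$$m(S_j)\le\mathcal E_\nu(\tau)+\tau^2n_j.\tag{5}$$

Call a level $j\ge1$ *reliable* if $m(S_j)\le2^jB/4$.

### A.1. Accuracy of the forecasts

Let $\mathcal Z=\{2^{-1},\dots,2^{-J-1},\epsilon_0/2\}\cap(0,\bar\nu]$.

**Proposition 2.** *With probability at least $1-\delta$, the following hold for all guides and backups.*

*(i) $\sum_{t\in S_j}\rho(a_t^j,f_t)\le4\alpha(2^jB+m(S_j))$ and $\sum_{t\in L_j}\rho(b_t,f_t)\le4\alpha(2^jB+m(L_j))$.*

*(ii) If $j$ is reliable, then $\|a_t^j-f_t\|\le w_t^j$ for all $t$.*

*(iii) $\#\{t\in S_j:w_t^j>z\}\le3\cdot2^j\alpha BD(z)/z^2$ for all $z\in\mathcal Z$.*

*(iv) $N_T\le2\sum_{j=0}^J2^{-j}n_j+\lambda$.*

*Proof.* Assume (F1)–(F3) for all $2J+1$ copies. Let $Q\subseteq S_j$ be the training rounds of guide $j$. The level $\ell_t$, the forecasts, the widths and $m_t$ are all determined before $U_t$ is drawn. Lemma 4(a) in Appendix C therefore gives

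$$m(Q)\le2^{1-j}m(S_j)+2\lambda,\qquad 2^{-j}\sum_{t\in S_j}\rho(a_t^j,f_t)\le2\sum_{t\in Q}\rho(a_t^j,f_t)+4\lambda.$$

By (F1) and $B\ge4\lambda$, the last expression is at most

$$2\alpha\big(B+2^{1-j}m(S_j)+2\lambda\big)+4\lambda\le4\alpha\big(B+2^{-j}m(S_j)\big).$$

This proves (i) for guides. Replacing $S_j$ by $L_j$ proves it for backups.

If $j$ is reliable, then $m(Q)\le B/2+2\lambda\le B$, so (F2) gives (ii).

By Lemma 4(a) and (F3), $2^{-j}$ times the count in (iii) is at most $2\alpha BD(z)/z^2+2\lambda\le3\alpha BD(z)/z^2$.

Round $t$ is queried with conditional probability $2^{-\ell_t}$, so Lemma 4(a) gives (iv).

We used at most $3(2J+1)+J(J+2)+1\le(J+4)^2$ events, each failing with probability at most $e^{-\lambda}$. □

From now on we work on this event, and all arguments are deterministic.

### A.2. Level sizes and a regret decomposition

**Lemma 1.** *Let $p,q\in\Delta_K$. A best response to $q$ has regret at most $\|p-q\|$ under $p$, and has regret zero if $\|p-q\|<\operatorname{gap}(q)$. Moreover, $|\operatorname{gap}(p)-\operatorname{gap}(q)|\le\|p-q\|$.*

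*Proof.* The entries of $p-q$ sum to zero, so we may center each column of $C$. Cauchy–Schwarz then gives $|c_p(i)-c_q(i)|\le\sigma\|p-q\|=\|p-q\|/2$ for all $i$. All three claims follow. □

In particular $R_T\le\sqrt2\,T$. Also $N_T\le T\le2^J$, so the two displayed bounds of Theorem 3 are trivial for $\epsilon\le2^{-J}$. Fix $\epsilon\in[\epsilon_0,\bar\nu]$ with $\epsilon>2^{-J}$, and define

$$H=\frac{112\,\alpha BD_\epsilon}{\epsilon^2},\qquad X=T_\epsilon+\frac{80\,\alpha\,\mathcal E_\nu(u)}{\epsilon^2},\qquad Y=\mathcal E_\nu(v)+\frac{\epsilon^2T_\epsilon}\alpha.$$

We will repeatedly use that

$$\|p-q\|>z\ \text{ and }\ z\le\nu\quad\Longrightarrow\quad\rho(p,q)\ge z\|p-q\|\ge z^2.\tag{6}$$

**Lemma 2.** *For $0\le j\le J$, we have $n_j\le\frac43X+2^{j+2}H$.*

*Proof.* Choose $z\in\mathcal Z\cap(\epsilon/4,\epsilon/2]$. Let $j\ge1$ and $t\in S_{j-1}$. Level $j$ rejected this round, so $\operatorname{gap}(a_t^j)\le w_t^j$. By Lemma 1,

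$$\operatorname{gap}(p_t)\le\zeta_t+\|a_t^j-f_t\|+w_t^j.$$

Hence $\operatorname{gap}(p_t)\le\epsilon$, or $\zeta_t>\epsilon/4$, or $\|a_t^j-f_t\|>\epsilon/4$, or $w_t^j>z$. We count these four cases within $S_j$, using (6) and Proposition 2(i) and (iii):

$$\begin{aligned}n_{j-1}&\le T_\epsilon+\frac{16\,m(S_j)}{\epsilon^2}+\frac{64\alpha(2^jB+m(S_j))}{\epsilon^2}+\frac{48\cdot2^j\alpha BD_\epsilon}{\epsilon^2}\\&\le T_\epsilon+\frac{80\alpha\,m(S_j)}{\epsilon^2}+2^jH\ \le\ X+\frac{n_j}4+2^jH.\end{aligned}$$

The last step is (5) with $\tau=u$. The claim holds for $j=J$, because $n_J=T\le2^J$ and $H\ge1$. If it holds for $j$, the display gives $n_{j-1}\le\frac43X+2^{j+1}H$. □

If $0<r_t\le\epsilon$, then $\operatorname{gap}(p_t)\le\epsilon$. So, as in Dekel et al. (2010) and Agarwal (2013), such rounds contribute at most $\epsilon T_\epsilon$. We obtain

$$R_T\le\epsilon T_\epsilon+\mathcal R_1+\mathcal R_2,\tag{7}$$

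where $\mathcal R_1$ sums $r_t\mathbb 1\{r_t>\epsilon\}$ over rounds whose level $\ell_t$ is reliable, and $\mathcal R_2$ sums it over the remaining rounds.

**Lemma 3.** *We have $\mathcal R_1\le4\mathcal E_\nu(v)/\epsilon$ and $\mathcal R_2=O(\alpha(B+Y)/\epsilon)$.*

*Proof.* Let $j$ be reliable. By Proposition 2(i), the final value of its counter satisfies

$$G_j\le2\sum_{t\in L_j}\big(\rho(a_t^j,f_t)+\rho(b_t,f_t)\big)\le16\alpha(2^jB+m(S_j))\le20\alpha B\,2^j.$$

Thus $\hat p_t=a_t^j$ on all of $L_j$. By Proposition 2(ii), $\|\hat p_t-f_t\|\le w_t^j$ there.

If the first test in (4) holds, Lemma 1 shows that $\hat y_t$ is a best response to $f_t$, and so $r_t\le\zeta_t$. If the second holds, then $r_t\le\|\hat p_t-p_t\|\le\zeta_t+\epsilon/2$. In either case, $r_t>\epsilon$ forces $\zeta_t>\epsilon/2\ge v$, and then $r_t\le2\zeta_t\le4m_t/\epsilon$ by (6). This bounds $\mathcal R_1$.

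For $\mathcal R_2$, the definition of $v$ gives $v^2H\le B/32$. Since $v\le u$, it also gives $v^2X\le Y/45$. By (5) with $\tau=v$ and Lemma 2,

$$m(S_j)\le2Y+2^jB/8\qquad(0\le j\le J).\tag{8}$$

If $j\ge1$ is not reliable, the left side exceeds $2^jB/4$. Hence $2^jB\le16Y$ and $m(S_j)\le4Y$.

Let $\mathcal U$ consist of level $0$ and the levels that are not reliable. The sets $L_j$, $j\in\mathcal U$, are disjoint subsets of $S_{\max\mathcal U}$. Summing a geometric series, and using (8) directly if $\mathcal U=\{0\}$, we get

$$\sum_{j\in\mathcal U}2^jB\le32Y+B,\qquad\sum_{j\in\mathcal U}m(L_j)\le4Y+B.\tag{9}$$

The counter is updated before it is tested, so $\sum_{t\in L_j}\rho(\hat p_t,b_t)\le20\alpha B\,2^j$ for every $j$. Also

$$\rho(\hat p_t,p_t)\le3\big(\rho(\hat p_t,b_t)+\rho(b_t,f_t)+m_t\big).$$

Proposition 2(i) and (9) now yield

$$\sum_{j\in\mathcal U}\sum_{t\in L_j}\rho(\hat p_t,p_t)\le3\alpha\sum_{j\in\mathcal U}\big(24\cdot2^jB+5\,m(L_j)\big)=O(\alpha(B+Y)).$$

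Finally, if $r_t>\epsilon$, then Lemma 1 and (6) give $r_t\le\rho(\hat p_t,p_t)/\epsilon$. □

### A.3. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 3.** The regret bound follows from (7) and Lemma 3. Proposition 2(iv) and Lemma 2 give

$$N_T\le\tfrac{16}3X+8(J+1)H+\lambda,$$

which is the first label bound.

Now let $\epsilon_0>0$. Every $t\in S_{j-1}$ has $w_t^j>\epsilon_0/2$, so Proposition 2(iii) gives $2^{-(j-1)}n_{j-1}\le24\alpha BD(\epsilon_0/2)/\epsilon_0^2$. Insert this and $2^{-J}n_J\le1$ into Proposition 2(iv). □

**Proof of Theorem 1 and Corollary 1.** Apply Theorem 3 and Proposition 1(a) with $C$, $\epsilon$ and $\epsilon_0$ divided by $2\sigma$, and multiply the regret by $2\sigma$. The thresholds become $u=\epsilon/(80\sqrt\psi)$ and $v=\epsilon/(480\sqrt{\psi\Gamma})$.

For each bound of the corollary, let $\Lambda$ be the quantity raised to a power. If $\Lambda\le1$, take $\epsilon=\Lambda^{1/(2+\beta)}$. Otherwise the bound is trivial. □

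**Proof of Theorem 2.** Again scale so that $2\sigma=1$. By the volume bound, $\mathcal W$ contains a net $\mathcal W'$ of Frobenius radius $1/(\gamma_uRT)$ with

$$\log|\mathcal W'|\le dK\log(1+2\sqrt K\omega\gamma_uRT).$$

Use Proposition 1(c) on this net, with $\nu=\epsilon_0=\epsilon$. The comparator is within $1/T$ of a net function at every $x$. That function therefore has total mismatch at most $2\sum_t\min\{\zeta_t^2,\epsilon\zeta_t\}+2/T$. Lemma 6 gives $D(\epsilon/2)=\widetilde O(\kappa^2d)$. Apply Theorem 3 and restore the units. □

## B. Proof of Theorem 4

Write $\eta_t=2p_t(1)-1$. The margin is $|\eta_t|$, predicting the wrong sign has regret $|\eta_t|$, and $\zeta_t=|\eta_t-\langle\theta,x_t\rangle|/\sqrt2$.

**(a)** For $t\le n$, let $x_t=e_1$ and $\eta_t=\pm\beta$ with independent fair signs. For $t>n$, let $x_t=e_2$ and $\eta_t=1/2$. The comparator is $\theta=e_2/2$. Each of the first $n$ predictions is independent of that round's sign, so the average regret is at least $\beta n/2$. Some fixed sign sequence does at least as badly.

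**(b)** Keep these instances. Let $P_\eta$ be the well-specified stream with $\theta=\eta e_1+e_2/2$. Let $Q$ be the expected number of queries in the first $n$ rounds under $P_0$.

Under $P_0$, some class is predicted in at least half of these rounds in expectation. Choose $|\eta|=4L/\sqrt n\le1/2$, with the sign that makes this class wrong. By the chain rule, the relative entropy of the first $n$ rounds under $P_0$ with respect to $P_\eta$ is $-\frac Q2\log(1-\eta^2)\le Q\eta^2$. Pinsker's inequality gives

$$L\sqrt n\ge\mathbb E_\eta R_T\ge|\eta|\,n\Big(\frac12-|\eta|\sqrt{Q/2}\Big).$$

Hence $Q\ge1/(8\eta^2)=n/(128L^2)$.

On the random stream of part (a) with $\beta=2\epsilon$, the learner's observations have the same law as under $P_0$. So some sign sequence has $\mathbb EN_T\ge Q$. It has $T_\epsilon=0$ and $\mathcal E=2\epsilon^2n$.

**(c)** We use nearly orthogonal vectors, as in Du et al. (2020) and Lattimore et al. (2020). By Hoeffding's inequality and a union bound over pairs of random sign vectors, there are unit vectors $s_1,\dots,s_M\in\mathbb R^{d-1}$ with $|\langle s_i,s_k\rangle|\le2\sqrt{\log M/(d-1)}$ for $i\ne k$.

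Split the rounds into $M$ equal blocks, and present $(1,s_k)/\sqrt2$ in block $k$. Stream $0$ has $\eta_t=2\epsilon$ throughout and is well specified. Stream $i$ differs only in block $i$, where $\eta_t=-2\epsilon$. Its comparator $\theta=2\sqrt2\,\epsilon\,(1,-2s_i)$ has norm at most one and satisfies the stated bound on $\zeta_t$.

Suppose $\mathbb EN_T<M/2$ on stream $0$. Then some block $i$ receives no query with probability at least $1/2$. Couple streams $0$ and $i$ by sharing the learner's coins and the labels outside block $i$. On that event the predictions in block $i$ coincide, and each has regret $2\epsilon$ on one of the two streams. The two expected regrets therefore sum to at least $\epsilon T/M$.

**(d)** Cycle through $e_1,\dots,e_d$ with every label equal to $1$, so that $\theta=(1,\dots,1)$. Some $e_i$ is queried at most $N/d$ times. Form a second stream by changing the label to $2$ on every unqueried occurrence of $e_i$.

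The learner behaves identically on both streams, so its two regrets sum to at least $(T-N)/d$. Flipping the sign of $\theta_i$ gives a comparator that fits the second stream except on at most $N/d$ rounds. Each of those has $\zeta_t^2=2$. □

## C. Auxiliary results

### C.1. Concentration and sums of quadratic forms

**Lemma 4.** *Each inequality below holds with probability at least $1-e^{-\lambda}$, simultaneously for all partial sums.*

*(a) If $X_t\in[0,b]$ are adapted with conditional means $\mu_t$, then $\sum X_t\le2\sum\mu_t+b\lambda$, and $\sum\mu_t\le2\sum X_t+2b\lambda$.*

*(b) In a training stream, let $\xi_s=e_{y_s}-p_s$, and let $h_s\in\mathbb R^K$ be determined before $y_s$ is drawn. For fixed $\theta>0$, $\sum\langle h_s,\xi_s\rangle\le\frac\theta4\sum\|h_s\|^2+\lambda/\theta$.*

*Proof.* For (a), scale to $b=1$. By convexity, the conditional means of $e^{X_t}$ and $e^{-X_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$. For (b), $\langle h_s,\xi_s\rangle$ is centered and lies in an interval of length $\sqrt2\|h_s\|$. Hoeffding's lemma bounds the conditional mean of $e^{\theta\langle h_s,\xi_s\rangle}$ by $e^{\theta^2\|h_s\|^2/4}$. In each case, apply the maximal inequality for nonnegative supermartingales. □

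For a matrix $A$, write $\|A\|_M^2=\operatorname{tr}(AMA^\top)$, so that $\|Ax\|^2\le\|A\|_M^2\,x^\top M^{-1}x$. Let $M_1=\mu I$, $M_{s+1}=M_s+x_sx_s^\top$ and $\phi_s=x_s^\top M_s^{-1}x_s$. Then

$$\det M_{s+1}=(1+\phi_s)\det M_s,\qquad x_s^\top M_{s+1}^{-1}x_s=\frac{\phi_s}{1+\phi_s}.$$

Hence, for at most $T$ instances,

$$\frac12\sum_s\min\{1,\phi_s\}\le\sum_sx_s^\top M_{s+1}^{-1}x_s\le\sum_s\log(1+\phi_s)\le d\log\Big(1+\frac{TR^2}\mu\Big).\tag{10}$$

### C.2. Widths for general classes

The next lemma uses the confidence sets of Sekhari et al. (2023) and the counting argument of Russo and Van Roy (2013). We center the count at a surviving function, so that it needs no realizability.

**Lemma 5.** *Forecasts satisfying (F1) can be equipped with widths satisfying (F2) and (F3), with $D(z)=9+33\,\mathfrak e(z/2)$.*

*Proof.* Define

$$V_n=\Big\{g\in\mathcal F:\sum_{s\le n}\rho(q_s(x_s),g(x_s))\le2\alpha B\Big\},\qquad w_{n+1}(x)=\sup_{g\in V_n}\|g(x)-q_{n+1}(x)\|,$$

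with width zero if $V_n$ is empty. Then (F1) implies (F2).

For (F3), let $n^*$ be the last index with $V_{n^*}$ nonempty, and choose $g^*\in V_{n^*}$. At most one later example has positive width. By (6), at most $8\alpha B/z^2$ indices $s\le n^*$ have $\|q_s(x_s)-g^*(x_s)\|>z/2$. Every other $s\le n^*$ with $w_s(x_s)>z$ has a function $g_s\in V_{s-1}$ with

$$\|g_s(x_s)-g^*(x_s)\|>z/2,\qquad\sum_{k<s}\rho(g_s(x_k),g^*(x_k))\le8\alpha B.$$

Distribute these indices, in order, among $\lceil32\alpha B/z^2\rceil$ lists. Append $s$ to a list whose current members contribute at most $z^2/4$ to the sum above; one exists by averaging. Since $z\le\nu$, each of these contributions is a squared distance. Every list therefore satisfies (3) with $z'=z/2$, and has length at most $\mathfrak e(z/2)$. Adding the three counts proves (F3). □

**Lemma 6.** *For any subset of the GLM class, $\mathfrak e(z)\le4\kappa^2d\log(1+4TK\gamma_\ell^2\omega^2R^2/z^2)$.*

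*Proof.* Take a sequence as in (3), and let $A_i$ be the difference of the parameters of $g_i$ and $g^*$. Set $\mu=z'^2/(4K\omega^2\gamma_\ell^2)$. Assumptions 1 and 2 give $\|A_i\|_{M_i}^2\le2z'^2/\gamma_\ell^2$ and $\|A_ix_i\|>z'/\gamma_u$. Thus $\phi_i>1/(2\kappa^2)$ for every $i$, and (10) bounds the length. □

### C.3. Proof of Proposition 1

**(a)** We use an online Newton step (Hazan et al., 2007). Let $\mu=1/(K\omega^2\gamma_\ell^2)$, so that the right side of (10) is at most $\Gamma$. Start from any $W_1\in\mathcal W$, and set

$$q_s=f_{W_s},\qquad w_s(x)^2=2\alpha B\,x^\top M_s^{-1}x,\qquad g_s=q_s(x_s)-e_{y_s}.$$

Let $W_{s+1}$ be the $\|\cdot\|_{M_{s+1}}$-projection of $W_s-\frac2{\gamma_\ell}g_sx_s^\top M_{s+1}^{-1}$ onto $\mathcal W$.

For the comparator $f=f_W$, put $A_s=W_s-W$ and $h_s=A_sx_s$. Projection does not increase the distance to $W$, and $\|g_s\|^2\le2$. Therefore

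$$\|A_{s+1}\|_{M_{s+1}}^2\le\|A_s\|_{M_s}^2+\|h_s\|^2-\frac4{\gamma_\ell}\langle g_s,h_s\rangle+\frac8{\gamma_\ell^2}x_s^\top M_{s+1}^{-1}x_s.\tag{11}$$

Split $g_s=(q_s(x_s)-f(x_s))+(f(x_s)-p_s)-\xi_s$. For the first part use Assumption 1. For the second use $\sqrt{m_s}\|h_s\|\le\frac{\gamma_\ell}4\|h_s\|^2+m_s/\gamma_\ell$. For the third use Lemma 4(b) with $\theta=\gamma_\ell$. For all $n$, this gives

$$\sum_{s\le n}\langle g_s,h_s\rangle\ge\frac{\gamma_\ell}2\sum_{s\le n}\|h_s\|^2-\frac1{\gamma_\ell}\Big(\lambda+\sum_{s\le n}m_s\Big).$$

Now sum (11), using (10) and $\|A_1\|_{M_1}^2\le4/\gamma_\ell^2$:

$$\|A_{n+1}\|_{M_{n+1}}^2+\sum_{s\le n}\|h_s\|^2\le\frac4{\gamma_\ell^2}\Big(1+2\Gamma+\lambda+\sum_{s\le n}m_s\Big)\le\frac4{\gamma_\ell^2}\Big(B+\sum_{s\le n}m_s\Big).$$

The Lipschitz bound in Assumption 1 now gives (F1) and (F2). If $w_s(x_s)>z$, then $\phi_s>z^2/(2\alpha B)$. By (10), this happens at most $4\alpha B\Gamma/z^2$ times, which is (F3).

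For the other two parts, Lemma 5 leaves only (F1) to prove. We abbreviate $q_s=q_s(x_s)$ and $f_s=f(x_s)$.

**(b)** Let $h_s=q_s-f_s$. Expand the squared losses, and apply Lemma 4(b) with $\theta=1/2$:

$$\begin{aligned}\sum\|h_s\|^2&\le\mathrm{Reg}+2\sum\langle h_s,p_s-f_s\rangle+2\sum\langle h_s,\xi_s\rangle\\&\le\mathrm{Reg}+\Big(\tfrac14\sum\|h_s\|^2+4\sum m_s\Big)+\Big(\tfrac14\sum\|h_s\|^2+4\lambda\Big).\end{aligned}$$

Rearranging gives (F1).

**(c)** We use defensive forecasting (Vovk et al., 2005) with clipped bets. Let $\operatorname{clip}(h)=h\min\{1,\nu/\|h\|\}$. This is the gradient of the convex Huber function $\Psi$, which equals $\|h\|^2/2$ for $\|h\|\le\nu$ and $\nu\|h\|-\nu^2/2$ otherwise. Starting from $\pi_1(g)=1/|\mathcal F|$, set

$$q_s(x)\in\arg\min_{q\in\Delta_K}\sum_g\pi_s(g)\Psi(q-g(x)),$$

$$\pi_{s+1}(g)=\pi_s(g)\Big(1+\tfrac1{10}\big\langle\operatorname{clip}(q_s-g(x_s)),\,q_s-e_{y_s}\big\rangle\Big).$$

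Each factor lies in $[4/5,6/5]$. First-order optimality of $q_s$, tested at $e_{y_s}$, shows that the total weight never increases. Hence $\pi_{n+1}(f)\le1$.

Put $h_s=\operatorname{clip}(q_s-f_s)$. Take logarithms, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/5$ together with $\|q_s-e_{y_s}\|^2\le2$:

$$\sum\langle h_s,q_s-e_{y_s}\rangle\le10\log|\mathcal F|+\tfrac15\sum\|h_s\|^2.$$

Adding Lemma 4(b) with $\theta=1/5$ gives

$$\sum\langle h_s,q_s-p_s\rangle\le10\log|\mathcal F|+5\lambda+\tfrac14\sum\|h_s\|^2.\tag{12}$$

Let $\rho_s=\rho(q_s,f_s)$. Then $\langle h_s,q_s-f_s\rangle=\rho_s\ge\|h_s\|^2$. We also have

$$\|h_s\|\,\|p_s-f_s\|\le\rho_s/2+2m_s.$$

Indeed, if $\|p_s-f_s\|\le\|q_s-f_s\|/2$, the first term suffices. Otherwise $\|h_s\|\le2\min\{\|p_s-f_s\|,\nu\}$, and the second term suffices.

The left side of (12) is therefore at least $\sum(\rho_s/2-2m_s)$. Rearranging,

$$\sum\rho_s\le40\log|\mathcal F|+20\lambda+8\sum m_s,$$

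which implies (F1). □
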